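# Adversarially robust tomography of thermal states at every temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

Aliakbarpour, Braverman, Chia and Liu showed that an adversary who alters a $\gamma$-fraction of the measurement outcomes forces error $\Omega(\gamma\sqrt r)$, up to a constant cap, on non-adaptive single-copy tomography of rank-$r$ states. For full-rank states of $N$ qubits, an exponentially small fraction is therefore fatal. Every thermal state has full rank.

We show that thermal states escape this obstruction. Consider Gibbs states of $k$-local Hamiltonians in which the terms acting on any one qubit have total strength at most $\beta$, in units of the temperature. Here $k$ and $\beta$ are arbitrary constants, and we assume no lattice, degree bound or decay of correlations. If the Hamiltonian is built from $m$ known terms, then measuring every qubit of $n$ copies in a random Pauli basis gives trace-distance error $O(\gamma+\sqrt{m/n})$. The implied constant does not depend on $N$. This rate is optimal among non-adaptive single-copy algorithms, both for bounded-degree interactions and for all-to-all two-body interactions. For fixed $k$ the constant is $e^{\mathrm{poly}(\beta)}$, and exponential growth in $\beta$ is necessary. The estimator is not computationally efficient.

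The result follows from a structural theorem: these states cannot hide data. One fixed product measurement preserves the trace distance between every two of them, up to a factor depending only on $k$ and $\beta$.

## 1 Introduction

A tomography experiment produces a long record of outcomes, and some entries may be wrong for reasons that no noise model anticipates. Aliakbarpour, Braverman, Chia and Liu [ABCL25] modelled this by an adversary who rewrites a $\gamma$-fraction of the record. For rank-$r$ states and non-adaptive single-copy measurements, they proved that the best possible error is $\tilde\Theta(\gamma\sqrt r)$.

Their lower bound is a form of data hiding. For every measurement there are two distant states whose outcome distributions are only $O(1/\sqrt r)$ apart, and the adversary can turn one distribution into the other. Low rank prevents this. But a system at positive temperature has rank $2^N$, where their guarantee requires $\gamma\lesssim2^{-N/2}$. This leads to our question.

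> Can a many-body system in thermal equilibrium be learned when a constant fraction of the outcomes is corrupted?

We answer yes for few-body Hamiltonians with bounded interaction strength per qubit, at any fixed temperature. This includes long-range and mean-field models, critical points and coexisting phases.

### 1.1 Adversarial corruption model for thermal states

There are $N$ qubits, and $d=2^N$. The weight of a Pauli string $P$ is the size of its support, and $P\ni j$ means that the support contains qubit $j$.

**Definition 1.1.** Let $k\ge1$ and $\beta\ge1$. The class $\mathcal G(k,\beta)$ consists of the states $e^{-H}/\operatorname{Tr}e^{-H}$ with

$$
H=\sum_P\theta_PP,\qquad \max_j\sum_{P\ni j}|\theta_P|\le\beta ,
$$

where $P$ ranges over non-identity Pauli strings of weight at most $k$ and $\theta_P\in\mathbb R$. For a set $\mathcal P$ of such strings, $\mathcal G_{\mathcal P}$ is the subclass with $\theta_P=0$ outside $\mathcal P$.

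The inverse temperature is absorbed into $H$, so cooling the system increases $\beta$.

**Adversarial corruption.** We use the model of [ABCL25]. The algorithm chooses a measurement for each of $n$ copies in advance. An adversary who knows the state, the measurements and all outcomes then replaces at most $\gamma n$ outcomes. The algorithm sees only the altered record.

Our algorithm measures each qubit in an independent, uniformly random Pauli basis. An outcome consists of the $N$ bases and the $N$ signs, and the adversary may rewrite both. We write $p_\rho$ for the distribution of one clean outcome.

### 1.2 Results

Below, $C$ depends only on $k$ and $\beta$. For fixed $k$ it is at most $e^{\mathrm{poly}(\beta)}$.

**Theorem 1.2 (Robust tomography).** Let $|\mathcal P|=m$, let $\rho$ be any state, and put $\mathrm{OPT}=\min_{\sigma\in\mathcal G_{\mathcal P}}\|\rho-\sigma\|_1$. From $n$ $\gamma$-corrupted random Pauli outcomes, Algorithm 1 returns $\hat\rho\in\mathcal G_{\mathcal P}$ such that, with probability at least $1-\delta$,

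$$
\|\hat\rho-\rho\|_1\le C\left(\gamma+\mathrm{OPT}+\sqrt{\frac{m+\log(1/\delta)}{n}}\right).
$$

The same holds for the class of states in $\mathcal G(k,\beta)$ with at most $m$ terms in unknown positions, with $m\log(2N)$ in place of $m$.

The algorithm does not need to know $\gamma$. Taking $m=O(N^k)$ covers all of $\mathcal G(k,\beta)$. The main work lies in the following theorem.

**Theorem 1.3 (Thermal states do not hide data).** For all distinct $\rho,\sigma\in\mathcal G(k,\beta)$,

$$
\|\rho-\sigma\|_1\le C\big(\mathbb E_{p_\rho}F_L-\mathbb E_{p_\sigma}F_L\big)\le 2C\,d_{\rm TV}(p_\rho,p_\sigma).
$$

Here $L=\log\rho-\log\sigma$, and $F_L$ is the explicit $[-1,1]$-valued function defined in (1).

The reverse inequality $2d_{\rm TV}(p_\rho,p_\sigma)\le\|\rho-\sigma\|_1$ always holds. So a single product measurement is within a constant factor of the optimal entangled measurement, for all pairs at once.

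**Theorem 1.4 (Lower bounds).** Consider any non-adaptive single-copy algorithm that succeeds with probability $0.99$ under $\gamma$-corruption.

1. Suppose that $\mathcal P$ is nonempty and each qubit lies in $O(1)$ of its strings, or that $\mathcal P$ is the set of all strings of weight one or two. Then the worst-case error on $\mathcal G_{\mathcal P}$ is $\Omega(\min\{1,\gamma+\sqrt{m/n}\})$.
2. If $\beta\ge2$, $N\ge e^{2\beta}$ and $\gamma\le e^{-2\beta}$, the worst-case error on $\mathcal G(2,\beta)$ is $\Omega(e^\beta\gamma)$ for every $n$, with an absolute implied constant.

**Quantum state testing.** Two given states of $\mathcal G(k,\beta)$ at distance $\varepsilon$ can be distinguished by averaging $F_L$ over $O(C^2/\varepsilon^2)$ outcomes, whenever $\gamma\le\varepsilon/(8C)$. Indeed, the two means differ by at least $\varepsilon/C$, and corruption moves the average by at most $2\gamma$. Neither requirement involves $N$.

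### 1.3 Related work

**Robust quantum learning.** The copy complexity of [ABCL25] was made nearly optimal in [ABC+25]. The closest earlier result for many-body mixed states is due to Arulandu, Diakonikolas, Kane and Li [ADKL25]. They learn product mixed states to error $O(\mathrm{OPT}\log(1/\mathrm{OPT}))+\varepsilon$ using one round of adaptivity, and they point to Gibbs states as a class beyond existing methods. Their algorithm runs in polynomial time and allows nearly pure qubits. Ours has neither feature, but it handles interactions and has error linear in $\gamma$ and $\mathrm{OPT}$. General agnostic learning is possible with measurements entangled across copies [BO21], which lie outside the present model.

**Learning Gibbs states.** Much work recovers Hamiltonian coefficients from clean copies [AAKS21, HKT22, BLMT24, CAN25, DL26, Yan26]. Bluhm et al. [BCE+26] learn Gibbs states of general local Hamiltonians in trace distance from $\tilde O(\mathrm{poly}(N)/\varepsilon^4)$ clean copies, with polynomial dependence on the inverse temperature.

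Coefficient estimates alone do not give Theorem 1.2. In a cold ferromagnet, a field of $1/N$ on each spin has Euclidean norm $N^{-1/2}$ but changes the state by a constant. Corruption can conceal other coefficient changes of norm $\Omega(\gamma)$.

Variance lower bounds for Gibbs states are central to [AAKS21], and volume-independent strong convexity is the subject of [SC26]. Proposition 6.5 belongs to this family. The features we need from it are its weights and the absence of a degree bound. Its proof uses the Gaussian smoothing in time found in [CKG23, CAN25].

**Data hiding.** Restricted measurements can lose a factor polynomial in $d$ in distinguishing general states [DLT02, MWW09]. We know of no earlier comparison independent of $N$ for the class $\mathcal G(k,\beta)$.

**Classical distribution estimation.** Our estimator is Yatracos's minimum-distance method [Yat85, DL01], which gives optimal rates for Ising models [DMR20]. Efficient robust algorithms for Ising models are known at high temperature [DKSS21]. A classical sample reveals the whole configuration, so these works need no counterpart of Theorem 1.3.

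## 2 Technical overview

### 2.1 Lower bound

The sampling term follows from a packing near the maximally mixed state. The corruption terms use the coupling attack of [ABCL25]. To obtain the factor $e^\beta$, we cool about $e^{2\beta}$ qubits until they share roughly one excitation. Its position is a maximally mixed register, in which a perturbation can be hidden.

### 2.2 Tomography algorithm

**A self-normalized test.** The operator $L=\log\rho-\log\sigma$ is $k$-local, so one outcome gives an unbiased estimate $\hat L$ of it. This estimate is unbounded and thus easy to corrupt. Moreover, its noise level can differ greatly between coexisting phases. We therefore multiply it by a weight $w^2$, the reciprocal of a norm of $\hat L$ and all its derivatives. Giving higher derivatives larger coefficients makes $w$ vary arbitrarily slowly.

**Reduction to one state.** We join $\sigma$ to $\rho$ by the unnormalized path $e^{\log\sigma+uL}$. It suffices to show that, at every point, the same test $F_L=w^2\hat L$ detects a constant fraction of the trace-norm speed.

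**Moving the weight.** If $w$ were constant, the derivative of the expected test would be an integral of squared norms. We show that a slowly varying weight nearly commutes with powers of the Gibbs state and with averaging over measurement bases. The resulting error is a small multiple of a weighted norm of $\hat L$ and its derivatives.

**A reverse Poincaré inequality.** Finally, we show that the main term controls that same weighted norm. This is where positive temperature is essential. The proof uses integration by parts and induction on the degree.

## 3 Preliminaries

### 3.1 Notation

The letters $A,B$ range over the $3N$ non-identity single-qubit Paulis. An operator has *degree* at most $h$ if it is a combination of Pauli strings of weight at most $h$, the identity included. We write $\|\cdot\|_{S_p}$ for Schatten norms, with the special cases $\|\cdot\|_1$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_{\rm op}$.

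Constants may change between lines. The symbol $C_k$ depends only on $k$. The symbols $C,c>0$ depend only on $k$ and $\beta$, and satisfy $C,1/c\le e^{\mathrm{poly}(\beta)}$ for fixed $k$.

### 3.2 Pauli outcomes

Encode an outcome as $z\in\mathbb R^{3N}$, where $z_A$ is three times the observed sign if $A$ was measured, and zero otherwise. Let $\mathcal Z$ be the set of outcomes. For Hermitian $V=\sum_Pv_PP$, define the polynomial

$$
\hat V(z)=\sum_Pv_P\prod_{A\text{ a factor of }P}z_A .
$$

This is the classical shadow estimator of [HKP20].

For a scalar or vector polynomial $\phi$ on $\mathbb R^{3N}$, let $|\nabla^r\phi|$ be the Euclidean norm of the array of all its $r$th partial derivatives, indexed by ordered tuples. Put $\phi^*=(\sum_{r\ge1}|\nabla^r\phi|^2)^{1/2}$. For a nonzero Hermitian $L$ of degree at most $k$, define

$$
\Gamma_K=\sum_{r=0}^kK^{2r}|\nabla^r\hat L|^2,\qquad F_L=\frac{\hat L}{\sqrt{\Gamma_K}}. \tag{1}
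$$

Some derivative of $\hat L$, possibly of order zero, is a nonzero constant. Hence $\Gamma_K>0$. The number $K$ is fixed in Section 6.2 and depends only on $k$ and $\beta$.

Let $b=(b_1,\dots,b_N)$ be the random bases. For fixed $b$, a function $f$ on $\mathcal Z$ defines an operator that is diagonal in the measured basis. We use the same letter for this random operator. The symbol $\mathbb E$ without a subscript averages over $b$. The coordinate $z_A$ becomes the operator $3A$ if $A$ is measured, and $0$ otherwise. Therefore

$$
\mathbb E\hat V=V,\qquad \mathbb E\operatorname{Tr}[\rho f]=\mathbb E_{p_\rho}f .
$$

Matrices depending on $b$ form a finite-dimensional Hilbert space, with $\langle X,Y\rangle=\mathbb E\operatorname{Tr}[X^\dagger Y]$ and norm $\|\cdot\|_2$. On this space, $\mathbb E$ is the orthogonal projection onto deterministic matrices.

### 3.3 Standard inequalities

**Fact 3.1** [Bha97, Section IX.3]**.** For every matrix $Z$ and $p\ge1$, we have $\|e^Z\|_{S_p}\le\|e^{\operatorname{Re}Z}\|_{S_p}$, where $\operatorname{Re}Z=(Z+Z^\dagger)/2$. For Hermitian $X,Y$, we have $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}[e^Xe^Y]$.

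**Fact 3.2** (Efron–Stein, [BLM13, Section 3.1])**.** If each $X_j$ does not depend on $b_j$, then $\|X-\mathbb EX\|_2^2\le\sum_j\|X-X_j\|_2^2$.

**Fact 3.3** [GJ95, DL01]**.** Suppose that membership of each point in a set is a fixed Boolean function of the signs of $O(1)$ polynomials of degree $O(1)$ in the set's $D$ real parameters. Then the family of these sets has VC dimension $O(D)$. For a family of VC dimension $D$, the empirical frequencies from $n$ independent samples are uniformly within $O(\sqrt{(D+\log(1/\delta))/n})$ of the true probabilities, with probability at least $1-\delta$.

## 4 Lower bound

We first recall the coupling attack of [ABCL25].

**Lemma 4.1.** Let $\sigma$ be a random state that always satisfies $\|\sigma-\rho_0\|_1>2\varepsilon$. Suppose that, for every POVM, the outcome distributions of $\sigma$ and $\rho_0$ have expected total variation distance at most $\gamma/2$. Then no non-adaptive single-copy algorithm attains error $\varepsilon$ with probability $0.99$ on all these states and on $\rho_0$.

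*Proof.* The adversary maximally couples each outcome of $\sigma$ to an outcome of $\rho_0$. It makes the replacements if at most $\gamma n$ are needed, which by Markov's inequality has probability at least $1/2$. An algorithm that is correct on $\rho_0$ then outputs a state within $\varepsilon$ of $\rho_0$ with probability at least $0.49$. Such an output is wrong for $\sigma$. ∎

### 4.1 Proof of Theorem 1.4(1)

Write $H_\theta=\sum_{P\in\mathcal P}\theta_PP$, with Gibbs state $\rho_\theta$. Lemma 4.1 applied to the Hamiltonians $\pm(\gamma/2)P$ gives the bound $\Omega(\gamma)$.

For the other term, let $|X|_p=d^{-1/p}\|X\|_{S_p}$. In both cases of the theorem,

$$
|H_\theta|_p=O(p\,|\theta|)\qquad(p\ge2).
$$

For degree two, this is the hypercontractive inequality $|H|_p\le(p-1)|H|_2$ of [MO10]. In the other case, split $\mathcal P$ into $O(1)$ classes of strings with disjoint supports and apply Khintchine's inequality to each class.

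Hölder's inequality $|H|_2^3\le|H|_1|H|_4^2$ now gives $|H_\theta|_1=\Omega(|\theta|)$. Summing the exponential series gives $|d\rho_\theta-I+H_\theta|_2=O(|\theta|^2)$ for small $|\theta|$.

Let $s$ be at most a small constant. The Gilbert–Varshamov bound provides at least $\max\{2,e^{\Omega(m)}\}$ vectors in $\{\pm s/\sqrt m\}^m$ at pairwise Euclidean distance at least $s$. Each qubit lies in $O(\sqrt m)$ terms, so their Gibbs states belong to $\mathcal G_{\mathcal P}$. These states are pairwise $\Omega(s)$ apart in trace norm. Their relative entropy to $I/d$ is at most $|d\rho_\theta-I|_2^2=O(s^2)$.

By Holevo's bound and Fano's inequality, identifying one of them requires $ns^2=\Omega(m)$. Taking $s$ to be a small multiple of $\min\{1,\sqrt{m/n}\}$ completes the proof. ∎

### 4.2 Proof of Theorem 1.4(2)

Let $N_0$ be the largest even integer at most $e^{2\beta-2}$. On the first $N_0$ qubits, put $s_j=|0\rangle\langle1|_j$ and $\mathcal N=\sum_js_j^\dagger s_j$. Let $\rho_0\propto N_0^{-\mathcal N}$. In this state, $\mathcal N$ is binomial with parameters $N_0$ and $1/(N_0+1)$.

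Choose a uniform perfect matching of these qubits with independent uniform signs. Put

$$
V=\sum_{\{i,j\}\text{ matched}}\pm(s_i^\dagger s_j+s_j^\dagger s_i),\qquad \sigma\propto\rho_0e^{-\alpha V},\qquad 0<\alpha\le1 .
$$

The operator $V$ commutes with $\mathcal N$, and each summand is $\pm(X_iX_j+Y_iY_j)/2$. So $\sigma$ is a Gibbs state of strength $\frac12\log N_0+\alpha\le\beta$. Since $|V|\preceq\mathcal N$ and $\operatorname{Tr}[\rho_0V]=0$,

$$
\|\sigma-\rho_0+\alpha\rho_0V\|_1=O(\alpha^2).
$$

Also $\|\rho_0V\|_1\ge\Pr[\mathcal N=1]\ge1/e$. Hence $\|\sigma-\rho_0\|_1=\Omega(\alpha)$ for small $\alpha$.

For a POVM element $E$, let $T=\sqrt{\rho_0}E\sqrt{\rho_0}$. The matrix $G_{ij}=\operatorname{Tr}[Ts_i^\dagger s_j]$ is positive semidefinite. The mean square of $\operatorname{Tr}[E\rho_0V]=\operatorname{Tr}[TV]$ over the random $V$ is therefore

$$
\frac{1}{N_0-1}\sum_{i<j}(2\operatorname{Re}G_{ij})^2\le\frac{4}{N_0}(\operatorname{Tr}G)^2=\frac4{N_0}\operatorname{Tr}[T\mathcal N]^2 .
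$$

Take square roots, sum over the POVM, and use $\operatorname{Tr}[\rho_0\mathcal N]\le1$. The expected total variation distance is at most $\alpha/\sqrt{N_0}+O(\alpha^2)$. Since $\gamma\le1/N_0$, this is at most $\gamma/2$ when $\alpha$ is a small multiple of $\gamma\sqrt{N_0}$. Lemma 4.1 gives error $\Omega(\gamma\sqrt{N_0})=\Omega(e^\beta\gamma)$. ∎

## 5 Robust tomography algorithm

Let $\mathcal S$ consist of the sets $\{z:F_L(z)>t\}$, where $t\in[-1,1]$ and $L$ is a nonzero real combination of $\mathcal P\cup\{I\}$. Put $d_{\mathcal S}(p,q)=\max_{S\in\mathcal S}|p(S)-q(S)|$.

> **Algorithm 1.**
> 1. Measure every qubit of every copy in a random Pauli basis.
> 2. Let $\tilde p$ be the empirical distribution of the corrupted outcomes.
> 3. Return a state $\hat\rho\in\mathcal G_{\mathcal P}$ that minimizes $d_{\mathcal S}(p_{\hat\rho},\tilde p)$.

A minimizer exists by compactness.

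*Proof of Theorem 1.2, assuming Theorem 1.3.* Integrating over the threshold $t$ shows that

$$
\|\sigma-\sigma'\|_1\le2C\,d_{\mathcal S}(p_\sigma,p_{\sigma'})\qquad(\sigma,\sigma'\in\mathcal G_{\mathcal P}). \tag{2}
$$

Whether $F_L(z)>t$ is decided by the signs of $t$, $\hat L(z)$ and $\hat L(z)^2-t^2\Gamma_K(z)$. These are polynomials of degree at most four in $m+2$ parameters. By Fact 3.3, with probability at least $1-\delta$ the clean empirical distribution is within $\xi=O(\sqrt{(m+\log(1/\delta))/n})$ of $p_\rho$ in $d_{\mathcal S}$. Corruption changes every frequency by at most $\gamma$.

If $\sigma$ attains $\mathrm{OPT}$, the minimality of $\hat\rho$ gives

$$
d_{\mathcal S}(p_{\hat\rho},p_\sigma)\le2d_{\mathcal S}(\tilde p,p_\sigma)\le2(\gamma+\xi+\mathrm{OPT}).
$$

Now apply (2) and the triangle inequality.

For unknown terms, minimize over all states in $\mathcal G(k,\beta)$ with at most $m$ terms, and let $L$ have any $2m$ non-identity terms. Then $\mathcal S$ is a union of at most $(4N)^{2km}$ families of VC dimension $O(m)$. By Sauer's lemma, its VC dimension is $O(km\log(2N))$. The rest of the proof is unchanged. ∎

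## 6 Thermal states do not hide data

Fix $\rho\in\mathcal G(k,\beta)$ with Hamiltonian $H$. Fix also a nonzero Hermitian $L$ of degree at most $k$, with no restriction on its size. Write

$$
\langle f\rangle=\mathbb E_{p_\rho}f,\qquad \mathcal J_\rho(L)=\int_0^1\rho^vL\rho^{1-v}\,dv .
$$

**Proposition 6.1.** For a suitable $K=K(k,\beta)$, we have $\|\mathcal J_\rho(L)\|_1\le C\,\mathbb E\operatorname{Tr}[F_L\mathcal J_\rho(L)]$.

*Proof of Theorem 1.3.* Let $L=\log\rho-\log\sigma$ and $\rho_u=e^{\log\sigma+uL}$ for $u\in[0,1]$. The constraint in Definition 1.1 is convex, so $\rho_u$ is a positive multiple of a state in $\mathcal G(k,\beta)$. Both sides of Proposition 6.1 scale linearly with that multiple. Since $\frac{d}{du}\rho_u=\mathcal J_{\rho_u}(L)$,

$$
\|\rho-\sigma\|_1\le\int_0^1\|\mathcal J_{\rho_u}(L)\|_1\,du\le C\,\mathbb E\operatorname{Tr}[F_L(\rho-\sigma)].\qquad∎
$$

### 6.1 Slowly varying weights

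Write $y\sim_Tz$ if the outcomes $y$ and $z$ agree outside the set of qubits $T$. For a scalar or vector function $\phi$ on $\mathcal Z$, define

$$
(\operatorname{osc}\phi)(z)^2=\sup_\mu\sum_{1\le|T|\le k}\mu_T\max_{y\sim_Tz}|\phi(y)-\phi(z)|^2 ,
$$

where $\mu_T\ge0$ and $\sum_{T\ni j}\mu_T\le1$ for every $j$. At each $z$ this is a seminorm, and it bounds every individual increment in the sum.

Put $K_0=8e^{6\sqrt k}$. Let $K\ge K_0$ and $\nu=K_0/K$. **Until $K$ is chosen, no constant depends on it.**

**Lemma 6.2.**

1. Every polynomial map $\phi$ of degree at most $k$ satisfies $\operatorname{osc}\phi\le(K_0/8)\,\phi^*$.
2. For $t\ge0$, the polynomial $\Gamma=\Gamma_K+t$ satisfies $\operatorname{osc}\log\Gamma\le\nu$ and $\Gamma^*\le\Gamma$.
3. If $\operatorname{osc}\log w\le\nu$ and $V$ is Hermitian of degree at most $k$, then $\operatorname{osc}w\le2\nu w$ and $\operatorname{osc}(w\hat V)\le K_0w\hat V^*+2\nu w|\hat V|$.

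*Proof.* (1) If $y\sim_Tz$, then $|y-z|\le6\sqrt k$. Taylor's formula gives

$$
|\phi(y)-\phi(z)|^2\le(K_0/8)^2\sum_{r\ge1}|\nabla_T^r\phi(z)|^2,
$$

where $\nabla_T$ uses only the variables of qubits in $T$. In the sum over $T$, each derivative receives total weight at most one.

(2) We have $\Gamma=|g|^2$ for $g=(\sqrt t,\hat L,K\nabla\hat L,\dots,K^k\nabla^k\hat L)$, and $|\nabla^rg|\le K^{-r}|g|$. Thus $g^*\le2|g|/K$, and part 1 gives $\operatorname{osc}|g|\le\nu|g|/4$. The first claim follows from $|\log(1+x)|\le2|x|$ for $|x|\le1/2$. Leibniz's rule gives $|\nabla^r\Gamma|\le(2/K)^r\Gamma$, which implies the second.

(3) Use $|e^x-1|\le2|x|$ for $|x|\le1$, part 1, and the identity

$$
(w\hat V)(y)-(w\hat V)(z)=w(y)\big(\hat V(y)-\hat V(z)\big)+\big(w(y)-w(z)\big)\hat V(z).\qquad∎
$$

A slowly varying weight nearly commutes with the average over bases.

**Lemma 6.3.**

1. For a real function $f$ and a deterministic matrix $X$, we have $\|fX-\mathbb E[fX]\|_2\le\|(\operatorname{osc}f)X\|_2$.
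2. If $\operatorname{osc}\log w\le\nu\le1/8$, then every random matrix $X$ satisfies $\|\mathbb E[wX]-w\,\mathbb EX\|_2\le8\nu\|wX\|_2$.

*Proof.* (1) Obtain $f_j$ from $f$ by freezing the outcome of qubit $j$ at a fixed value. The operator $f_j$ does not depend on $b_j$, and $\sum_j(f-f_j)^2\le(\operatorname{osc}f)^2$. Apply Fact 3.2.

(2) Let $\Pi=\mathbb E$ and $\Pi'=w\Pi w^{-1}$, where $w$ acts by left multiplication. By part 1 and Lemma 6.2(3), every unit vector in the range of $\Pi'$ is within $2\nu$ of the range of $\Pi$. The two ranges have equal dimension, so this also holds with their roles exchanged. As $\Pi'$ is idempotent,

$$
\|(1-\Pi')\Pi\|\le2\nu\|1-\Pi'\|.
$$

Applying part 1 to $w^{-1}$ and taking adjoints gives $\|\Pi'(1-\Pi)\|\le2\nu\|\Pi'\|$. Since $\Pi'-\Pi=\Pi'(1-\Pi)-(1-\Pi')\Pi$, we get $\|\Pi'-\Pi\|\le4\nu(1+\|\Pi'-\Pi\|)$. Hence $\|\Pi'-\Pi\|\le8\nu$. Evaluate this on $wX$. ∎

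Next we compare diagonal operators with powers of $\rho$. The argument uses the double-commutator identity and conjugation by exponential weights in the manner of Combes and Thomas [CT73]. For $0\le u\le1/2$, put $\Xi_u(X)=\rho^uX\rho^{1/2-u}$.

**Lemma 6.4.** Let $f,\phi,\psi$ be real functions on $\mathcal Z$.

1. $\|\Xi_u(f)-\Xi_0(f)\|_2^2\le u\beta\,\langle(\operatorname{osc}f)^2\rangle$.
2. If $\operatorname{osc}\phi\le2$ and $\operatorname{osc}\psi\le2$, then for every $b$ and $0<v\le1$,

$$
\|e^\phi\rho^ve^{v\psi-\phi}\|_{S_{1/v}}\le\big(e^{32\beta}\operatorname{Tr}[\rho e^\psi]\big)^v .
$$

*Proof.* Fix $b$. A Pauli string maps each basis vector to a phase times another basis vector, changing only qubits in its support. Let $H'$ have entries $\kappa(y,z)H_{yz}$, where $\kappa$ is real and symmetric, and $|\kappa(y,z)|\le(f(y)-f(z))^2$ whenever $y$ and $z$ differ on at most $k$ qubits. Apply $2|\xi_y\xi_z|\le|\xi_y|^2+|\xi_z|^2$ to each term of $\langle\xi|H'|\xi\rangle$. This gives

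$$
\pm H'\preceq\beta(\operatorname{osc}f)^2 . \tag{3}
$$

(1) Let $r_i$ be the eigenvalues of $\rho$, and let $f_{ij}$ be the entries of $f$ in its eigenbasis. For real $x$ and $0\le u\le1/2$, we have $(e^{ux}-1)^2\le ux(e^x-1)$. For $x\le0$, bound the two factors separately. For $x>0$, first factor out $e^{2ux}\le e^x$. Taking $x=\log(r_i/r_j)$ gives

$$
\|\Xi_u(f)-\Xi_0(f)\|_{\rm HS}^2\le u\sum_{i,j}|f_{ij}|^2(r_i-r_j)\log\frac{r_i}{r_j}=u\operatorname{Tr}\big[\rho\,[f,[H,f]]\big].
$$

In the measured basis, the double commutator has entries $-(f(y)-f(z))^2H_{yz}$. Apply (3) and average over $b$.

(2) For a large integer $J$, put $\phi_i=\phi-(i/J)v\psi$ and $Z_i=e^{\phi_i}(\log\rho)e^{-\phi_i}+\psi$. Then

$$
e^\phi\rho^ve^{v\psi-\phi}=\prod_{i=0}^{J-1}e^{\phi_i}\rho^{v/J}e^{-\phi_{i+1}}=\prod_{i=0}^{J-1}e^{vZ_i/J}+o(1)
$$

as $J\to\infty$, because corresponding factors differ by $O(J^{-2})$.

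The matrix $\operatorname{Re}(e^{\phi_i}He^{-\phi_i})-H$ has entries $(\cosh(\phi_i(y)-\phi_i(z))-1)H_{yz}$. We have $\operatorname{osc}\phi_i\le4$, and $\cosh x-1\le2x^2$ for $|x|\le4$. So (3) gives $\operatorname{Re}Z_i\preceq\log\rho+\psi+32\beta I$. By Fact 3.1,

$$
\|e^{vZ_i/J}\|_{S_{J/v}}\le\big(e^{32\beta}\operatorname{Tr}[\rho e^\psi]\big)^{v/J}.
$$

Multiply these bounds using Hölder's inequality, and let $J\to\infty$. ∎

The last ingredient is proved in Section 7.

**Proposition 6.5 (Weighted reverse Poincaré inequality).** There are $c,C$ such that the following holds for $\nu\le c$. Let $w=\Gamma_K^{-1/4}$, or let $w=(\Gamma_K+t)^{-1}$ with $t\ge0$. Then every Hermitian $V$ of degree at most $k$ satisfies

$$
\big\langle w^2\big(\hat V^2+(\hat V^*)^2\big)\big\rangle\le C\,\|wV\sqrt\rho\|_2^2 .
$$

### 6.2 Proof of Proposition 6.1

Assume that $\nu$ is small enough for Lemma 6.3 and Proposition 6.5. Put

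$$
w=\Gamma_K^{-1/4},\qquad f=w\hat L,\qquad G=\sqrt{\Gamma_{K_0}},\qquad M^2=\langle w^2G^2\rangle .
$$

Then $F_L=wf$ and $|\hat L|\le G$. Lemma 6.2 gives $\operatorname{osc}\log w\le\nu/4$, $\operatorname{osc}\log G\le1/2$ and $\operatorname{osc}f\le C_kwG$.

**Step 1: the trace norm.** Write $\hat L=G^v(\hat L/G)G^{1-v}$. Hölder's inequality and Lemma 6.4(2), with $\phi=0$ and $\psi=\log G$, give

$$
\|\rho^vL\rho^{1-v}\|_1\le\mathbb E\Big[\|\rho^vG^v\|_{S_{1/v}}\|G^{1-v}\rho^{1-v}\|_{S_{1/(1-v)}}\Big]\le C\langle G\rangle .
$$

Hence

$$
\|\mathcal J_\rho(L)\|_1\le C\langle G\rangle . \tag{4}
$$

**Step 2: moving the weight.** Fix $0<u<1/2$ and consider the entire function

$$
Y(\zeta)=w^\zeta\rho^uw^{-\zeta}f\rho^{1/2-u}.
$$

Let $e^\psi=w^2G^2$, so that $f=e^{u\psi}(\hat L/G)e^{(1/2-u)\psi}$. Imaginary powers of $w$ are unitary. For $|\zeta|\le1/\nu$, apply Lemma 6.4(2) to the factor $w^\zeta\rho^ue^{u\psi}w^{-\zeta}$ with $\phi=(\operatorname{Re}\zeta)\log w$. Apply it also to the adjoint of $e^{(1/2-u)\psi}\rho^{1/2-u}$ with $\phi=0$. Hölder's inequality gives $\|Y(\zeta)\|_{\rm HS}^2\le C\operatorname{Tr}[\rho e^\psi]$ for each $b$, so $\|Y(\zeta)\|_2\le CM$.

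The Schwarz lemma now gives $\|Y(\pm1)-Y(0)\|_2\le C\nu M$. That is, both $w\,\Xi_u(\hat L)$ and $w^{-1}\Xi_u(F_L)$ are within $C\nu M$ of $\Xi_u(f)$.

Since $\Xi_u(L)=\mathbb E\,\Xi_u(\hat L)$, Lemma 6.3(2) shows that $w\,\Xi_u(L)$ is within $C\nu M$ of $\mathbb E\,\Xi_u(f)$. Therefore

$$
\operatorname{Re}\mathbb E\operatorname{Tr}[F_L\rho^{2u}L\rho^{1-2u}]
=\operatorname{Re}\big\langle w^{-1}\Xi_u(F_L),\,w\,\Xi_u(L)\big\rangle
\ge\|\mathbb E\,\Xi_u(f)\|_2^2-C\nu M^2 . \tag{5}
$$

**Step 3: the main term.** Proposition 6.5 gives $\|wL\sqrt\rho\|_2\ge cM$. By Lemmas 6.3(2) and 6.4(1),

$$
\|\mathbb E\,\Xi_u(f)\|_2\ge(c-8\nu-C\sqrt u)\,M .
$$

For small $\nu$, this is at least $cM/2$ on an interval $0\le u\le u_0$, where $u_0$ does not depend on $K$. For other $u$, the squared norm in (5) is nonnegative. Integrating (5) yields

$$
\mathbb E\operatorname{Tr}[F_L\mathcal J_\rho(L)]\ge(c-C\nu)M^2 .
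$$

Now fix $K\le e^{\mathrm{poly}(\beta)}$ so that $C\nu\le c/2$ and all earlier conditions on $\nu$ hold. Since $\Gamma_K\le K^{2k}G^2$, we have $M^2\ge K^{-k}\langle G\rangle$. Comparison with (4) finishes the proof. ∎

## 7 Proof of the weighted reverse Poincaré inequality

Write $X(t)=e^{itH}Xe^{-itH}$ and $\operatorname{ad}_HX=[H,X]$.

### 7.1 Locality without geometry

Let $\mathcal T_j$ average an operator over conjugation by the four Paulis on qubit $j$. Put $D_j=1-\mathcal T_j$ and $D_S=\prod_{j\in S}D_j$. Define

$$
\|X\|_{(q)}=\sum_{|S|\le q}\|D_SX\|_{\rm op},
$$

where the empty set is included. The next lemma is a higher-order form of the Lieb–Robinson argument [LR72].

**Lemma 7.1.** Let $q\le4k+2$, and let $P$ be a Pauli string supported in $T$. Then

$$
\sum_j\|D_jX\|_{(q)}\le2(q+1)\|X\|_{(q+1)},\qquad
\|[P,X]\|_{(q)}\le2\cdot3^{|T|}\sum_{j\in T}\|D_jX\|_{(q)},
$$

and $\|X(t)\|_{(q)}\le e^{C_k\beta|t|}\|X\|_{(q)}$.

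*Proof.* The $D_j$ are commuting projections, and each set $S'$ equals $S\cup\{j\}$ for at most $2|S'|$ pairs $(S,j)$. This proves the first inequality.

For any $Y$, the operator $\prod_{j\in T}\mathcal T_jY$ commutes with $P$ and is within $\sum_{j\in T}\|D_jY\|_{\rm op}$ of $Y$. Taking $Y=D_{S\setminus T}X$ gives

$$
\|D_S[P,X]\|_{\rm op}\le2^{|S\cap T|+1}\sum_{j\in T}\|D_{S\setminus T}D_jX\|_{\rm op}. \tag{6}
$$

Summing over $S$ proves the second inequality.

In the differential equation for $D_SX(t)$, the terms of $H$ disjoint from $S$ only generate a unitary conjugation. Hence, for $t\ge0$,

$$
\|D_SX(t)\|_{\rm op}\le\|D_SX\|_{\rm op}+\int_0^t\sum_{P\text{ meets }S}|\theta_P|\,\|D_S[P,X(t')]\|_{\rm op}\,dt' .
$$

Sum over $|S|\le q$ using (6), noting that now $|S\setminus T|\le q-1$. For $q\ge1$, the summed integrand is at most

$$
2\cdot3^k\beta\sum_j\|D_jX(t')\|_{(q-1)}\le C_k\beta\|X(t')\|_{(q)}.
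$$

Apply Grönwall's inequality. The case $q=0$ is trivial, and negative times are symmetric. ∎

Say that a family of operators $(O_A)$ has *spread* at most $\lambda$ if, for all $X$ and all $q\le4k+1$,

$$
\max_A\|O_A\|_{(q)}\le\lambda,\qquad \sum_A\|[O_A,X]\|_{(q)}\le\lambda\|X\|_{(q+1)} .
$$

Spread is a norm on families. By Lemma 7.1, the family $(A)$ has spread at most $C_k$. Since $[O_A(t),X]=[O_A,X(-t)](t)$, evolving a family for time $t$ multiplies its spread by at most $e^{C_k\beta|t|}$.

### 7.2 Integration by parts

At low temperature, $\rho^{-1/2}A\rho^{1/2}$ need not be bounded uniformly in $N$. Following [CKG23, CAN25], we repair this by smoothing $A$ in time.

**Lemma 7.2.** Let $0<\eta\le1/2$ and $Q_\eta=\exp(C_k\beta^2\log^2(1/\eta))$. There are Hermitian operators $\tilde A$ such that $(\tilde A-A)$ has spread at most $\eta$, and the following holds. For any $X$, put

$$
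g_0=\|X\sqrt\rho\|_{\rm HS},\qquad g_1^2=\sum_A\|[\tilde A,X]\sqrt\rho\|_{\rm HS}^2,\qquad g_2^2=\sum_{A,B}\|[\tilde B,[\tilde A,X]]\sqrt\rho\|_{\rm HS}^2 .
$$

Then $g_1^2\le g_0(g_2+Q_\eta g_1)$.

*Proof.* We first show that $(\operatorname{ad}_H^rA)$ has spread at most $(C_k\beta r)^r$ for $r\ge1$. Expand it over sequences $(A,P_1,\dots,P_r)$ in which each $P_i$ overlaps an earlier member. Give such a sequence the mass $\prod_i|\theta_{P_i}|$. It contributes a Pauli string supported in the union $U$ of its supports, with a coefficient of modulus at most $2^r$ times its mass. Also $|U|\le rk+1$.

Link each $P_i$ to an earlier member that it overlaps. This produces one of at most $r!$ trees. Fix a tree and the member at any one position. Summing over the other members, from the leaves inward, costs a factor of at most $(3k\beta)^r$. So the sequences with a given $A$ have total mass at most $r!(3k\beta)^r$. Those with a given qubit in $U$ have total mass at most $3\beta(r+1)!(3k\beta)^r$. The claim follows from Lemma 7.1.

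Let $\varphi_i$ be the centered Gaussian density of variance $i\tau^2$, and let $\mathcal KX=\int\varphi_1(t)X(t)\,dt$. Put $r=\lceil\log_2(1/\eta)\rceil$ and $\tilde A=A-(1-\mathcal K)^rA$. We have

$$
(1-\mathcal K)X=-\mathrm i\int\!\!\int_0^1t\,\varphi_1(t)\,(\operatorname{ad}_HX)(ut)\,du\,dt .
$$

Applying this $r$ times bounds the spread of $(\tilde A-A)$ by

$$
\Big(C_k\beta r\int|t|e^{C_k\beta|t|}\varphi_1(t)\,dt\Big)^r .
$$

This is at most $2^{-r}\le\eta$ when $\tau=1/(C_k'\beta r)$ and $C_k'$ is large enough.

Put $A^-=\rho^{-1/2}\tilde A\rho^{1/2}$. The operator $\tilde A$ is the integral of $A(t)$ against $\sum_{i=1}^r(-1)^{i+1}\binom ri\varphi_i(t)$. Shifting the contour expresses $A^-$ in the same way, with $\varphi_i(t+\mathrm i/2)$ in place of $\varphi_i(t)$. Both kernels are bounded in modulus by

$$
\bar\varphi=e^{1/(8\tau^2)}\sum_{i=1}^r\binom ri\varphi_i .
$$

On matrices with the Hilbert–Schmidt inner product, define $a_AY=\tilde AY-YA^-$. Then $a_A(X\sqrt\rho)=[\tilde A,X]\sqrt\rho$, and

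$$
[a_A,a_B^\dagger]Y=[\tilde A,\tilde B]\,Y+Y\,[(B^-)^\dagger,A^-].
$$

It follows that

$$
\|[a_A,a_B^\dagger]\|\le2\iint\bar\varphi(t)\bar\varphi(t')\,\|[A(t-t'),B]\|_{\rm op}\,dt\,dt' .
$$

The right side is symmetric in $A$ and $B$. By Lemma 7.1, its sum over $B$ is at most

$$
C_k\Big(\int\bar\varphi(t)e^{C_k\beta|t|}\,dt\Big)^2\le C_k4^re^{1/(4\tau^2)}\le Q_\eta^2 .
$$

With $Y_A=a_A(X\sqrt\rho)$, we obtain

$$
\Big\|\sum_Aa_A^\dagger Y_A\Big\|_{\rm HS}^2=\sum_{A,B}\langle a_BY_A,a_AY_B\rangle+\sum_{A,B}\langle Y_A,[a_A,a_B^\dagger]Y_B\rangle\le g_2^2+Q_\eta^2g_1^2 .
$$

Finally, $g_1^2=\langle X\sqrt\rho,\sum_Aa_A^\dagger Y_A\rangle$, and Cauchy–Schwarz completes the proof. ∎

### 7.3 Commutators with weighted polynomials

Let $\Gamma=\Gamma_K+t$ and $w=1/\Gamma$. For a Hermitian $V$ of degree at most $k$, put

$$
f=w\hat V,\qquad M(V)^2=\big\langle w^2\big(\hat V^2+(\hat V^*)^2\big)\big\rangle .
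$$

**Lemma 7.3.** If $(O_A)$ has spread at most $\lambda$, then

$$
\sum_A\|w[O_A,\hat V]\sqrt\rho\|_2^2+\sum_A\|[O_A,f]\sqrt\rho\|_2^2\le C_k\lambda^2M(V)^2
$$

and

$$
\sum_{A,B}\|[O_B,[O_A,f]]\sqrt\rho\|_2^2\le C_k\lambda^4M(V)^2 .
$$

*Proof.* By scaling, assume $\lambda=1$. Fix $b$, so that the $z_A$ are commuting operators, each equal to $3A$ or $0$. For a tuple $\alpha=(A_1,\dots,A_r)$, let $\partial_\alpha$ be the corresponding partial derivative, and put

$$
\delta_\alpha O=\frac1{r!}[z_{A_1},\dots[z_{A_r},O]\dots].
$$

Left multiplication by $z_A$ equals right multiplication plus $[z_A,\cdot]$, and all these maps commute. For a polynomial $\phi$ of degree at most $2k$, Taylor's formula therefore gives

$$
[\phi,O]=\sum_{1\le|\alpha|\le2k}(\delta_\alpha O)\,\partial_\alpha\phi . \tag{7}
$$

Take $\phi=\Gamma$, and use $|\partial_\alpha\Gamma|\le\Gamma$ and the spread of the family $(A)$. This gives $\|\Gamma O\Gamma^{-1}\|_{\rm op}\le C_k\|O\|_{(2k)}$. Applying this to $O^\dagger$ and taking adjoints, we get for every matrix $Y$

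$$
\|wOY\|_{\rm HS}\le C_k\|O\|_{(2k)}\|wY\|_{\rm HS}. \tag{8}
$$

Consider the matrix $T_{A\alpha}=\|\delta_\alpha O_A\|_{(2k+1)}$, where $1\le|\alpha|\le2k$. Its row sums are at most $C_k\|O_A\|_{(4k+1)}\le C_k$. If $B$ is the last entry of $\alpha$, the sum of column $\alpha$ is at most $C_k\sum_A\|[B,O_A]\|_{(4k)}\le C_k$. So $T$ has spectral norm at most $C_k$. Together with (7) and (8), this gives

$$
\sum_A\|w[O_A,\phi]Y\|_{\rm HS}^2\le C_k\|w\phi^*Y\|_{\rm HS}^2 . \tag{9}
$$

A second commutator gives

$$
[O_B,[O_A,\phi]]=-\sum_\alpha\Big([O_B,\delta_\alpha O_A]\,\partial_\alpha\phi+(\delta_\alpha O_A)\,[O_B,\partial_\alpha\phi]\Big).
$$

Multiply by $w$ on the left and $Y$ on the right, and take the $\ell_2$ norm over $B$. For the first summand, use (8) and $\sum_B\|[O_B,\delta_\alpha O_A]\|_{(2k)}\le T_{A\alpha}$. For the second, use (8) and (9). The result is at most

$$
C_k\sum_\alpha T_{A\alpha}\big(\|w\,\partial_\alpha\phi\,Y\|_{\rm HS}+\|w(\partial_\alpha\phi)^*Y\|_{\rm HS}\big).
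$$

Using the spectral norm of $T$ again, we conclude that

$$
\sum_{A,B}\|w[O_B,[O_A,\phi]]Y\|_{\rm HS}^2\le C_k\|w\phi^*Y\|_{\rm HS}^2 . \tag{10}
$$

Finally, take commutators in the identity $\Gamma f=\hat V$:

$$
\begin{aligned}
[O_A,f]&=w[O_A,\hat V]-w[O_A,\Gamma]f,\\
[O_B,[O_A,f]]&=w[O_B,[O_A,\hat V]]-w[O_B,[O_A,\Gamma]]f\\
&\quad-w[O_A,\Gamma][O_B,f]-w[O_B,\Gamma][O_A,f].
\end{aligned}
$$

Multiply by $\sqrt\rho$ on the right and recall that $w\Gamma^*\le1$. After averaging over $b$, inequality (9) proves the first claim. Inequalities (9) and (10), together with the first claim, prove the second. ∎

### 7.4 Proof of Proposition 6.5

Both sides of the proposition are linear in $w^2$, and

$$
\Gamma_K^{-1/2}=\frac2\pi\int_0^\infty\frac{\sqrt t\,dt}{(\Gamma_K+t)^2}.
$$

So it suffices to treat $w=(\Gamma_K+t)^{-1}$. Keep this weight fixed. We prove by induction on $h\le k$ that

$$
M(V)\le R_h\|wV\sqrt\rho\|_2
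$$

for every Hermitian $V$ of degree at most $h$, provided $\nu$ is small enough. For $h=0$ this holds with $R_0=1$.

Let $V$ have degree at most $h$, and write $M=M(V)$ and $f=w\hat V$. Let $V_A$ be the operator with $\hat V_A=\partial_A\hat V$. It has degree at most $h-1$. Put

$$
n_0=\|wV\sqrt\rho\|_2,\qquad n_1^2=\sum_A\|wV_A\sqrt\rho\|_2^2 .
$$

**Step 1: bounding $M$ by $n_0$ and $n_1$.** By the induction hypothesis,

$$
\|w\hat V^*\sqrt\rho\|_2^2=\sum_AM(V_A)^2\le R_{h-1}^2n_1^2 .
$$

Both parts of Lemma 6.3, together with Lemma 6.2(3), give

$$
\|f\sqrt\rho\|_2\le n_0+10\nu\|f\sqrt\rho\|_2+K_0\|w\hat V^*\sqrt\rho\|_2 .
$$

For $\nu\le1/20$, it follows that

$$
M\le C_k(n_0+R_{h-1}n_1). \tag{11}
$$

**Step 2: bounding $n_1$ by commutators.** Let $A,A',A''$ be the three Paulis on one qubit. Expanding $V$ on that qubit shows that

$$
4AV_A=A'[A',V]+A''[A'',V]-A[A,V].
$$

Every single-qubit Pauli $B$ satisfies $\|wBw^{-1}\|_{\rm op}\le e$. Hence

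$$
n_1^2\le C_k\sum_A\|w[A,V]\sqrt\rho\|_2^2 .
$$

Let $g_0,g_1,g_2$ be the quantities of Lemma 7.2 for $X=\mathbb Ef$. Decompose

$$
[\tilde A,f]\sqrt\rho=[\tilde A-A,f]\sqrt\rho+[A,w]\hat V\sqrt\rho+w[A,\hat V]\sqrt\rho .
$$

We estimate each term in $\|\cdot\|_2$, followed by the $\ell_2$ norm over $A$.

- The first term has norm at most $C_k\eta M$, by Lemma 7.3.
- The second has norm at most $C_k\nu M$. Indeed, $[A,w]=A(w-AwA)$, the operators $AwA$ are diagonal, and $\sum_A(w-AwA)^2\le3(\operatorname{osc}w)^2$.
- The expectation of the third is within $C_k\nu M$ of $w[A,V]\sqrt\rho$, by Lemmas 6.3(2) and 7.3.

Taking expectations in the decomposition therefore gives

$$
n_1\le C_k\big(g_1+(\eta+\nu)M\big). \tag{12}
$$

**Step 3: closing the induction.** The family $(\tilde A)$ has spread at most $C_k$, so Lemma 7.3 gives $g_1,g_2\le C_kM$. Lemma 6.3(2) gives $g_0\le n_0+8\nu M$. By Lemma 7.2,

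$$
g_1^2\le C_kQ_\eta(n_0+\nu M)M .
$$

Combining this with (11) and (12), we obtain, for some $R=C_kR_{h-1}\ge1$,

$$
M\le R\Big(n_0+\sqrt{Q_\eta n_0M}+\big(\eta+\nu+\sqrt{Q_\eta\nu}\,\big)M\Big).
$$

Choose $\eta=1/(8R)$ and require $\nu\le\eta^2/Q_\eta$. The last term then contributes at most $3M/8$. Solving for $M$ gives $M\le R_hn_0$ with $R_h=O(R^2Q_\eta)$.

In particular, $\log R_h\le C_k\beta^2\log^2(2R_{h-1})$. After $k$ steps, both $R_k$ and the reciprocal of the threshold on $\nu$ are at most $e^{\mathrm{poly}(\beta)}$ for fixed $k$. ∎

## References

- [AAKS21] A. Anshu, S. Arunachalam, T. Kuwahara, M. Soleimanifar. Sample-efficient learning of interacting quantum systems. *Nature Physics*, 2021.
- [ABC+25] M. Aliakbarpour, V. Braverman, N.-H. Chia, C.-Y. Lin, Y. Liu, A. Oufkir, Y.-C. Shen. Shadow tomography against adversaries. arXiv:2512.05451.
- [ABCL25] M. Aliakbarpour, V. Braverman, N.-H. Chia, Y. Liu. Adversarially robust quantum state learning and testing. arXiv:2508.13959.
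- [ADKL25] A. Arulandu, I. Diakonikolas, D. Kane, J. Li. Agnostic product mixed state tomography via robust statistics. arXiv:2510.08472.
- [BCE+26] A. Bluhm, M. C. Caro, F. Escudero Gutiérrez, J. Lee, A. Oufkir, C. Rouzé, M. Shin. Certifying and learning local quantum Hamiltonians. arXiv:2603.29809.
- [Bha97] R. Bhatia. *Matrix Analysis*. Springer, 1997.
- [BLM13] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- [BLMT24] A. Bakshi, A. Liu, A. Moitra, E. Tang. Learning quantum Hamiltonians at any temperature in polynomial time. STOC 2024.
- [BO21] C. Bădescu, R. O'Donnell. Improved quantum data analysis. STOC 2021.
- [CAN25] C.-F. Chen, A. Anshu, Q. T. Nguyen. Learning quantum Gibbs states locally and efficiently. arXiv:2504.02706.
- [CKG23] C.-F. Chen, M. Kastoryano, A. Gilyén. An efficient and exact noncommutative quantum Gibbs sampler. arXiv:2311.09207.
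- [CT73] J. M. Combes, L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Commun. Math. Phys.*, 1973.
- [DKSS21] I. Diakonikolas, D. Kane, A. Stewart, Y. Sun. Outlier-robust learning of Ising models under Dobrushin's condition. COLT 2021.
- [DL01] L. Devroye, G. Lugosi. *Combinatorial Methods in Density Estimation*. Springer, 2001.
- [DL26] Y. Dong, J. Leng. Quantum score matching with applications to learning thermal states. arXiv:2609.28391.
- [DLT02] D. DiVincenzo, D. Leung, B. Terhal. Quantum data hiding. *IEEE Trans. Inf. Theory*, 2002.
- [DMR20] L. Devroye, A. Mehrabian, T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Statist.*, 2020.
- [GJ95] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- [HKP20] H.-Y. Huang, R. Kueng, J. Preskill. Predicting many properties of a quantum system from very few measurements. *Nature Physics*, 2020.
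- [HKT22] J. Haah, R. Kothari, E. Tang. Optimal learning of quantum Hamiltonians from high-temperature Gibbs states. FOCS 2022.
- [LR72] E. Lieb, D. Robinson. The finite group velocity of quantum spin systems. *Commun. Math. Phys.*, 1972.
- [MO10] A. Montanaro, T. Osborne. Quantum boolean functions. *Chicago J. Theoret. Comput. Sci.*, 2010.
- [MWW09] W. Matthews, S. Wehner, A. Winter. Distinguishability of quantum states under restricted families of measurements with an application to quantum data hiding. *Commun. Math. Phys.*, 2009.
- [SC26] Volume-independent strong convexity of quantum log-partition functions. arXiv:2612.44463.
- [Yan26] T. H. Yang. Near-optimal learning of quantum many-body systems from Gibbs and thermal metastable states via the stationarity test. arXiv:2611.01520.
- [Yat85] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
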